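\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{obs}{Observation}
\newtheorem{hyp}{Hypothesis}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\OWA}{\mathrm{OWA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{A conditional quasi-polynomial dichotomy for combinatorial optimization with the median and OWA criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with combinatorial optimization problems with $K$ cost scenarios and the Ordered Weighted Averaging (OWA) criterion. For several network problems it is known that the median, and OWA with nondecreasing weights, cannot be approximated within any factor. We classify all polynomially solvable problems in this respect, at the scale of quasi-polynomial time. The classification depends on one parameter of the set of feasible solutions, called the refutation number. If this number is polylogarithmic, then there is a quasi-polynomial approximation scheme for nondecreasing weights and a quasi-polynomial $(1+\epsilon)K$-approximation algorithm for arbitrary weights, provided that the first positive weight is at least inverse quasi-polynomial. For every other problem, neither the median nor the trimmed mean can be approximated within any factor in quasi-polynomial time, assuming that the clique problem on $v$ vertices requires circuits of size $2^{v^{\Omega(1)}}$.
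\end{abstract}

\section{Introduction}

A combinatorial optimization problem asks for a cheapest member of a family of subsets of a finite set, such as the paths, trees or cuts of a graph. When the element costs are uncertain, one often lists $K$ possible cost vectors, called \emph{scenarios}~\cite{KY97}. Each solution then has $K$ costs, which must be aggregated. The \emph{Ordered Weighted Averaging} operator (OWA) of Yager~\cite{YA88} sorts these costs from the largest to the smallest and takes a weighted sum. Nonincreasing weights stress the bad scenarios. The median and nondecreasing weights allow a decision maker to discount the worst scenarios, or to ignore them as outliers.

Kasperski and Zieli\'nski~\cite{KZ15} showed that ignoring outliers is computationally expensive. For nonincreasing weights, every polynomially solvable problem remains approximable within $K$. For the median and for nondecreasing weights, the shortest path, spanning tree, assignment and $s$-$t$ cut problems have no polynomial approximation algorithm at all, unless P$=$NP. Their study is organized by the type of the weights, and they point out that the structure of the underlying problem remains to be taken into account.

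This structure does matter. Deciding whether the optimal median is zero is a minimum label problem, and such problems can be solved in quasi-polynomial time for global cuts~\cite{GKP17} and for cycles in undirected graphs~\cite{FG23}. Both algorithms use special properties of graphs, and the known hardness proofs use special gadgets. We ask what separates the two groups of problems, and whether anything lies between them.

We answer this question for all polynomially solvable problems, at the scale of quasi-polynomial time and under a circuit complexity assumption. Suppose that scenarios are drawn from a distribution under which each solution has a positive cost with probability at least $1/2$. The \emph{refutation number} $\tau$ is the least sample size which, for every such distribution, leaves with probability at least $1/2$ no solution whose cost is zero on the whole sample. Our results are as follows, where $n$ is the number of elements and $w_*$ is the first positive weight.

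In Section~\ref{secsmall} we construct a deterministic algorithm with ratio $1+\epsilon$ for nondecreasing weights and $(1+\epsilon)K$ for arbitrary weights. It uses the underlying problem as a black box. Up to a polynomial factor, its running time is $2^{\tau^2(\epsilon^{-1}\log(2nK/w_*))^{O(1)}}$. In Section~\ref{seclarge} we prove a converse. On \emph{every} family of solutions, deciding whether the optimal median is zero is at least as hard, under nonuniform reductions, as the clique problem on $\Omega((\tau/\log^5 n)^{1/6})$ vertices.

In Section~\ref{secdich} we deduce the dichotomy. Assume that the clique problem on $v$ vertices requires circuits of size $2^{v^{\Omega(1)}}$, and consider nondecreasing weights with $w_*$ at least inverse quasi-polynomial. Then each polynomially solvable problem either has a quasi-polynomial approximation scheme or has no quasi-polynomial approximation algorithm with any ratio. The first case occurs exactly when $\tau$ is polylogarithmic, and the same condition decides whether the median is approximable. We also show that, under the Exponential Time Hypothesis (ETH), the exponent $2$ of $\tau$ in the running time cannot be lowered.

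\section{Problem formulation}
\label{secform}

An instance of a problem $\PP$ consists of a set $E=\{e_1,\dots,e_n\}$, $n\geq 2$, and a nonempty family $\Phi$ of nonempty subsets of $E$, called \emph{solutions}. The family is described by a string of length polynomial in $n$. Given nonnegative element costs, $\PP$ asks for a solution of minimum total cost.

In the uncertain version we are given scenarios $\pmb{c}_j=(c_{1j},\dots,c_{nj})$, $j\in[K]=\{1,\dots,K\}$. Their entries are nonnegative integers written in binary, and scenarios may repeat. Let $F(X,\pmb{c}_j)=\sum_{e_i\in X}c_{ij}$, and let $F_{(1)}(X)\geq\dots\geq F_{(K)}(X)$ be these costs in sorted order. For nonnegative rational weights with $w_1+\dots+w_K=1$ we consider
$$\textsc{Min-Owa}~\PP:\quad \OPT=\min_{X\in\Phi}\OWA(X),\qquad \OWA(X)=\sum_{j\in[K]}w_jF_{(j)}(X).$$
We write $j_*$ for the smallest index with $w_{j_*}>0$, and put $w_*=w_{j_*}$.

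Two special cases will be important. In \textsc{Min-Median}~$\PP$ we have $w_{\lfloor K/2\rfloor+1}=1$, so $w_*=1$. In \textsc{Min-Trim}~$\PP$ the number $K$ is even, $w_j=0$ for $j\leq K/2$ and $w_j=2/K$ otherwise. This \emph{trimmed mean} has nondecreasing weights and $w_*=2/K$.

The decision problem \textsc{Zero-Median} asks, for an even number $K$ of scenarios with costs in $\{0,1\}$, whether some solution has zero cost under at least $K/2$ of them. The answer is yes exactly when the optimal median is zero, and exactly when the optimal trimmed mean is zero. Hence an approximation algorithm for either criterion, with any finite ratio, solves \textsc{Zero-Median}.

\begin{defn}
A solution $X$ \emph{avoids} a set $D\subseteq E$ if $X\cap D=\emptyset$, and $D$ is \emph{avoidable} if some solution avoids it. A random subset $D$ of $E$ is \emph{blocking} if $\Pr[D\cap X\neq\emptyset]\geq 1/2$ for every $X\in\Phi$. The \emph{refutation number} $\tau(\Phi)$ is the least integer $t\geq 1$ such that, for every blocking random set, the union of $t$ independent copies of it is avoidable with probability at most $1/2$. We denote by $\tau_\PP(n)$ the largest refutation number of an instance of $\PP$ with at most $n$ elements.
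\end{defn}

One should think of $D$ as the set of elements having positive cost under a random scenario. The union bound gives $\tau(\Phi)\leq\lceil\log|\Phi|\rceil+1\leq n+1$, where $\log$ denotes the binary logarithm. One call to $\PP$ with costs in $\{0,1\}$ tests whether a set is avoidable and, if it is, finds a solution avoiding it. Our algorithms access $\Phi$ only in this way. Quasi-polynomial time means time $2^{(\log s)^{O(1)}}$ on inputs of size $s$.

\section{Known complexity results}
\label{secknown}

Let $\PP$ be polynomially solvable. For nonincreasing weights, \textsc{Min-Owa}~$\PP$ is approximable within $w_1K$~\cite{KZ15}. Further guarantees for such weights were obtained by aggregating scenarios~\cite{CG18} and by comparing OWA with $p$-norms~\cite{BG23}. The $k$th largest cost is approximable within $K$ when $k$ is constant, by enumerating the scenarios to be ignored~\cite{KZ15}. For the median this enumeration takes exponential time. The inapproximability results of~\cite{KZ15} all come from one gadget, a chain of independent binary choices. A similar result for linear programming with nondecreasing weights is given in~\cite{BG23}.

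The closest positive results concern the number of labels used by a solution. Ghaffari, Karger and Panigrahi~\cite{GKP17} find a global cut with the fewest labels in randomized quasi-polynomial time. Jaffke et al.~\cite{JL22} proved that this problem has no polynomial algorithm under ETH. Fomin et al.~\cite{FG23} gave a quasi-polynomial algorithm for undirected cycles, which works for all polynomially bounded integer monotone submodular costs. They describe this problem as an anomaly among the classical ones. We are not aware of an earlier classification covering arbitrary families of solutions.

Several ideas used below come from elsewhere. Vadhan~\cite{VA17} and Kothari and Livni~\cite{KL18} use hybrid arguments to turn the refutation of random samples into weak prediction. Combining weak predictors, each described by a few sample points, is the method of boosting and sample compression~\cite{FR95,LW86}. Writing an OWA with monotone weights through sums of sorted costs is standard, see~\cite{OS03}.

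Besides the inequalities of Hoeffding and Chebyshev, we need three known facts.

\begin{enumerate}
\item[(F1)] If $p$ is prime and $(a,b)$ is uniform in $\mathbb{Z}_p^2$, then the values $(a\ell+b)\bmod p$, $\ell\in\mathbb{Z}_p$, are uniform and pairwise independent. If the probabilities of some pairwise independent events sum to $x$, then the probability of their union lies between $x/(1+x)$ and $x$. The lower bound follows from the second moment method.

\item[(F2)] Let $\mathcal{A}$ be a set of probability at least $1/N$ in a product of $k$ finite probability spaces. With probability at least $1-1/N$, a random point is within Hamming distance $\sqrt{2k\ln N}$ of $\mathcal{A}$. This follows by applying both tails of McDiarmid's inequality~\cite{MD89} to the distance from $\mathcal{A}$.

\item[(F3)] If a graph has clique number $\omega$ and $x_u\geq0$ for all vertices $u$, then the sum of $x_ux_{u'}$ over ordered pairs of adjacent vertices is at most $(1-1/\omega)(\sum_u x_u)^2$ (Motzkin and Straus~\cite{MS65}).
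\end{enumerate}

\section{The problem with small refutation number}
\label{secsmall}

Throughout this section $\tau\geq\tau(\Phi)$ is an integer known to the algorithm. We first work with labels and return to costs in Section~\ref{secalg}.

A \emph{label system} is a set $\Lambda=\{0,\dots,m-1\}$, $m\geq2$, partitioned into nonempty \emph{classes} $\Lambda_1,\dots,\Lambda_r$, together with a set $D_\ell\subseteq E$ for each label $\ell$. The sets $D_\ell$ may overlap. The labels used by a solution $X$ are
$$L(X)=\{\ell\in\Lambda: D_\ell\cap X\neq\emptyset\}.$$
For $A\subseteq\Lambda$ we write $|A|_i=|A\cap\Lambda_i|$. A set $Z\subseteq\Lambda$ is \emph{avoidable} if $\bigcup_{\ell\in Z}D_\ell$ is avoidable. Let
$$\mathcal{N}(Z)=\{\ell\in\Lambda: Z\cup\{\ell\}\text{ is not avoidable}\}.$$
These are the labels which every solution avoiding $Z$ must use. They can be found by $m$ calls to $\PP$.

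\subsection{Short descriptions of label sets}

We wish to reconstruct an unknown target set $T$ of labels from a known approximation $H$. The following lemma provides a set $A$ which has a short description and few labels outside $T$. If $A$ misses a large part of $T$, then some solution does without most of that part. The map $A\mapsto\bar A$ is the identity in the first application.

\begin{lem}
\label{lemdesc}
Let $H,T\subseteq\Lambda$, where $T\supseteq L(X^*)$ for some $X^*\in\Phi$, and put $k_i=|H\triangle T|_i$. Let $\gamma\geq1$ be an integer, and let $A\mapsto\bar A$ be an inclusion preserving map on subsets of $\Lambda$ with $A\subseteq\bar A$. Then there are $A\subseteq\Lambda$ and $Y\in\Phi$ such that, for all $i\in[r]$,
\begin{equation}
\label{edesc}
|A\setminus T|_i\leq \frac{k_i}{\gamma},\qquad
|L(Y)\setminus\bar A|_i\leq\frac{k_i+|T\setminus\bar A|_i}{\gamma}.
\end{equation}
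Moreover, a fixed procedure computes $A$ from $H$ and a string of $O(\tau^2\gamma^3r^5\log^3m)$ bits, using polynomially many steps and calls to $\PP$.
\end{lem}

\begin{proof}
\emph{Sampling outside $T$.} Fix a prime $p\in[m,2m]$. Let $u_i=\min\{p,\lceil\gamma p/k_i\rceil\}$, with $u_i=p$ when $k_i=0$. For a uniform seed $(a,b)\in\mathbb{Z}_p^2$ define
$$R=\bigcup_{i\in[r]}\{\ell\in\Lambda_i:(a\ell+b)\bmod p<u_i\},\qquad U=R\setminus T.$$
The set $U$ is determined by $H$, the numbers $u_i$, the seed, and the labels in $R\cap(H\triangle T)$, which we call \emph{corrections}. The expected number of corrections is $\sum_i k_iu_i/p\leq 2r\gamma$.

For every $S\subseteq\Lambda$ we have the implication
\begin{equation}
\label{ehit}
\beta=\Pr[U\cap S\neq\emptyset]\leq\tfrac12\quad\Longrightarrow\quad |S\setminus T|_i\leq 2\beta k_i/\gamma\ \text{ for all } i.
\end{equation}
Indeed, if $u_i=p$, then $|S\setminus T|_i=0$, because otherwise $\beta=1$. If $u_i<p$, then $u_i/p\geq\gamma/k_i$, and (F1) gives $(u_i/p)|S\setminus T|_i\leq\beta/(1-\beta)\leq2\beta$.

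\emph{The stopping rule.} We build $A$ in rounds, starting from $A=\emptyset$. At the beginning of a round let $B=T\setminus\bar A$. Let $W$ be a sequence consisting of $\gamma$ uniform labels from each nonempty set $B\cap\Lambda_i$, all independent of each other and of $U$.

Suppose that, for some $Y\in\Phi$, the set $U\cup W$ meets $L(Y)$ with probability less than $1/2$. Then we stop. By~(\ref{ehit}), $|L(Y)\setminus T|_i\leq k_i/\gamma$. Also $|L(Y)\cap B|_i\leq|B|_i/\gamma$, since otherwise $W$ would meet $L(Y)$ with probability at least $1-(1-1/\gamma)^\gamma>1/2$. Adding these bounds gives the second inequality in~(\ref{edesc}).

\emph{One round.} If we do not stop, then $\bigcup_{\ell\in U\cup W}D_\ell$ is blocking. In this case $B\neq\emptyset$, because $U$ never meets $L(X^*)$. Put
$$d_0=\tau\gamma r,\qquad g=r\lceil1+\ln m\rceil,\qquad \sigma=16d_0g.$$
Take independent copies $U_1,U_2,\dots$ of $U$. Independently, concatenate $\tau$ independent copies of $W$ into a sequence $\ell_1,\dots,\ell_d$, where $1\leq d\leq d_0$. Let
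$$Z_{s,t}=U_1\cup\dots\cup U_s\cup\{\ell_1,\dots,\ell_t\},\qquad h(s,t)=\Pr[Z_{s,t}\text{ is avoidable}].$$
The solution $X^*$ shows that $h(s,0)=1$. The definition of the refutation number gives $h(s,d)\leq1/2$ for $s\geq\tau$.

Choose $s\in\{\tau,\dots,\tau+\sigma-1\}$ and $t\in\{0,\dots,d-1\}$ uniformly and independently, and let $Z=Z_{s,t}$. If $Z$ is avoidable, define
$$\alpha=\Pr[\ell_{t+1}\in\mathcal{N}(Z)\mid s,t,Z],\qquad
\beta=\Pr[U_{s+1}\cap\mathcal{N}(Z)\neq\emptyset\mid s,t,Z].$$
Otherwise put $\alpha=\beta=0$. Let $y$ be the total number of corrections in $U_1,\dots,U_s$.

For fixed $s$ and $t$, the mean of $\alpha$ equals $h(s,t)-h(s,t+1)$, and the mean of $\beta$ is at most $h(s,t)-h(s+1,t)$. The first differences telescope over $t$ and the second over $s$. As $s\leq2\sigma$, we obtain
$$\EE\alpha\geq\frac1{2d_0},\qquad \EE\beta\leq\frac1\sigma,\qquad \EE y\leq4\sigma r\gamma.$$
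Consequently, some outcome satisfies
\begin{equation}
\label{eround}
\alpha\geq\frac1{4d_0}+2g\beta+\frac{y}{32d_0\sigma r\gamma}.
\end{equation}
Fix such an outcome. Its set $Z$ is avoidable, since $\alpha>0$. We replace $A$ with $A\cup\mathcal{N}(Z)$ and begin the next round.

\emph{Accounting.} The set $B$ never grows, and in each round one nonempty set $B\cap\Lambda_i$ loses at least an $\alpha$ fraction of its labels. Hence the potential $\sum_i\sum_{j=1}^{|B|_i}1/j$, which is initially at most $g$, drops by at least $\alpha$. Thus $\sum\alpha\leq g$, where the sum is over all rounds. By~(\ref{eround}) there are at most $4d_0g$ rounds, and
$$\sum\beta\leq\tfrac12,\qquad \sum y\leq32d_0\sigma r\gamma g.$$
Applying~(\ref{ehit}) to each added set $\mathcal{N}(Z)$ and summing gives the first inequality in~(\ref{edesc}).

To describe $A$ we list the numbers $u_i$ and, for each round, the seeds, the corrections and the labels $\ell_1,\dots,\ell_t$. This makes $O(d_0\sigma r\gamma g)=O(\tau^2\gamma^3r^5\log^2m)$ items of $O(\log m)$ bits each. From them and from $H$ we recover every $Z$, and then every $\mathcal{N}(Z)$.
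\end{proof}

\subsection{Minimizing the numbers of labels}

Call a solution \emph{Pareto optimal} if its vector $(|L(X)|_1,\dots,|L(X)|_r)$ is minimal in the coordinatewise order among all solutions. In the running times below, a call to $\PP$ counts as one step.

\begin{thm}
\label{thmlabel}
In time $2^{O(\tau^2r^6\log^4m)}n^{O(1)}$ one can compute a list of at most $2^{O(\tau^2r^6\log^4m)}$ solutions which, for every Pareto optimal $X^*$, contains a solution $X$ with $L(X)=L(X^*)$.
\end{thm}

\begin{proof}
Put $T=L(X^*)$ and start with $H=\emptyset$. As long as $H\neq T$, apply Lemma~\ref{lemdesc} with $\gamma=10$ and $\bar A=A$. If some class $i$ has $k_i>0$ and $|A\triangle T|_i\leq k_i/2$, replace $H\cap\Lambda_i$ with $A\cap\Lambda_i$. We call this a \emph{halving step}.

Such a class always exists. Otherwise put $b_i=|T\setminus A|_i$. Whenever $k_i>0$, we get $b_i>k_i/2-k_i/10\geq k_i/4$. So $k_i\leq4b_i$ for all $i$, and some $b_i$ is positive. By~(\ref{edesc}),
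$$|L(Y)|_i\leq|A|_i+|L(Y)\setminus A|_i\leq|T|_i-b_i+\frac{2k_i+b_i}{10}\leq|T|_i-\frac{b_i}{10}$$
for all $i$. This contradicts the Pareto optimality of $X^*$.

Hence $H=T$ after at most $r(1+\log m)$ halving steps. Each step is specified by a class and a string from Lemma~\ref{lemdesc}. The algorithm tries all sequences of such specifications. For each resulting $H$ it lists a solution $X$ with $L(X)\subseteq H$, if one exists. When $H=T$, Pareto optimality gives $L(X)=T$.
\end{proof}

The cost under an ignored scenario may be arbitrarily large, so we also need counts which are capped. Suppose that each class is partitioned into \emph{blocks} of the same size $\kappa$. Fix $\eta\in(0,1/10]$, put $h=\eta\kappa$, and define
$$\val_i(S)=\sum_{Q\subseteq\Lambda_i}\min\{|S\cap Q|,h\},$$
where $Q$ ranges over the blocks of the class.

\begin{lem}
\label{lemcap}
In time $2^{O(\tau^2\eta^{-12}r^6\log^4m)}n^{O(1)}$ one can compute a list of solutions which, for every $X^*\in\Phi$, contains a solution $X$ with
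\begin{equation}
\label{ecap}
\val_i(L(X))\leq\sum_{Q\subseteq\Lambda_i}\min\Big\{\frac{|L(X^*)\cap Q|}{1-2\eta},h\Big\}\qquad\text{for all }i\in[r].
\end{equation}
\end{lem}

\begin{proof}
Call a block $Q$ \emph{heavy} if $|L(X^*)\cap Q|\geq(1-2\eta)h$. Let $T$ be the union of $L(X^*)$ and all heavy blocks. Then $\val_i(T)$ is at most the right-hand side of~(\ref{ecap}). Let $\bar A$ be obtained from $A$ by adding every block $Q$ with $|A\cap Q|\geq(1-\eta)h$.

For any $A$, with $b_i=|T\setminus\bar A|_i$, we have
\begin{equation}
\label{ebar}
|\bar A\setminus T|_i\leq\eta^{-2}|A\setminus T|_i,\qquad
\val_i(\bar A\cap T)\leq\val_i(T)-\eta^2b_i.
\end{equation}
The first inequality holds because an added block which is not heavy already contains more than $\eta h=\eta^2\kappa$ labels of $A\setminus T$. For the second, compare the two values block by block. A block which is not heavy stays below the cap, so it loses one unit for each of its labels in $T\setminus\bar A$. A heavy block which is not contained in $\bar A$ was not added, so it loses more than $\eta h=\eta^2\kappa$.

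Start with $H=\emptyset$ and repeatedly apply Lemma~\ref{lemdesc} with $\gamma=\lceil9/\eta^4\rceil$. If some class has $k_i>0$ and $|\bar A\triangle T|_i\leq k_i/2$, replace $H\cap\Lambda_i$ with $\bar A\cap\Lambda_i$. After at most $r(1+\log m)$ such steps we reach a set $A$ for which there is no such class. By~(\ref{edesc}) and~(\ref{ebar}), $|\bar A\setminus T|_i\leq k_i/(\gamma\eta^2)\leq k_i/4$. Therefore $k_i\leq4b_i$ for all $i$.

Now replace $D_\ell$ with $\emptyset$ for all $\ell\in\bar A$ and apply Theorem~\ref{thmlabel}. The resulting list contains a solution $X$ such that $|L(X)\setminus\bar A|_i\leq|L(Y)\setminus\bar A|_i\leq5b_i/\gamma$ for all $i$, where $Y$ is given by~(\ref{edesc}). The function $\val_i$ is monotone, and one label raises it by at most one. Hence
\begin{align*}
\val_i(L(X))&\leq\val_i(\bar A\cap T)+|\bar A\setminus T|_i+|L(X)\setminus\bar A|_i\\
&\leq\val_i(T)-\eta^2b_i+\frac{4b_i}{\gamma\eta^2}+\frac{5b_i}{\gamma}\leq\val_i(T).
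\end{align*}
The algorithm tries all specifications of the halving steps and of the last set $A$, and runs Theorem~\ref{thmlabel} for each of them.
\end{proof}

\subsection{The approximation algorithm}
\label{secalg}

We now represent each scenario, at each relevant scale of costs, by one block of labels.

\begin{thm}
\label{thmalg}
There is a deterministic algorithm which, given an instance of \textsc{Min-Owa}~$\PP$, a number $\epsilon\in(0,1]$ and an integer $\tau\geq\tau(\Phi)$, returns a solution $X$ with
$$\OWA(X)\leq\begin{cases}(1+\epsilon)\,\OPT&\text{if the weights are nondecreasing,}\\ (1+\epsilon)K\cdot\OPT&\text{for arbitrary weights.}\end{cases}$$
The number of its steps and calls to $\PP$ is at most $2^{\tau^2(\epsilon^{-1}\log(2nK/w_*))^{O(1)}}$ times a polynomial in the input size.
\end{thm}

\begin{proof}
Let $X^*$ be optimal and $\eta=1/\lceil15/\epsilon\rceil$. The costs are integers, so every positive value of OWA is at least $w_*$. By trying polynomially many numbers of the form $2^iw_*$, we may assume that we know a number $V$ such that $\OPT\leq V\leq2\,\OPT$ if $\OPT>0$, and $V=w_*$ if $\OPT=0$.

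Take the \emph{thresholds} $(\eta V/K)(1+\eta)^i$, $i=0,1,\dots$, up to and including the first one which is at least $2KV/w_*$. Their number is $r=O(\eta^{-1}\log(K/(\eta w_*)))$. Choose a prime $p\in[nK/\eta^2,2nK/\eta^2]$. For every threshold $t$, every $j\in[K]$ and every $(a,b)\in\mathbb{Z}_p^2$, create a label with the set
$$\big\{e_i\in E:(ai+b)\bmod p<\lceil p\eta\min\{c_{ij}/t,2\}\rceil\big\}.$$
The labels with the same $t$ form a class, and those with the same $t$ and $j$ form a block $Q_{tj}$. Thus $\kappa=p^2$ and $m=rKp^2$. We apply Lemma~\ref{lemcap} and return the listed solution with the smallest OWA. This takes the stated time.

For every solution $X$, fact (F1) and the bound $n/(p\eta)\leq\eta/K$ give
$$\frac{\min\{F(X,\pmb{c}_j)/t,\,2\}}{1+2\eta}\leq\frac{|L(X)\cap Q_{tj}|}{h}\leq\frac{F(X,\pmb{c}_j)}{t}+\frac{\eta}{K}.$$
We multiply~(\ref{ecap}) by $t/h$ and use these estimates. It follows that the list contains a solution $X$ such that, for every threshold $t$,
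\begin{equation}
\label{etrunc}
\sum_{j\in[K]}\min\Big\{\frac{F(X,\pmb{c}_j)}{1+2\eta},t\Big\}\leq\sum_{j\in[K]}\min\Big\{\frac{F(X^*,\pmb{c}_j)}{1-2\eta},t\Big\}+2\eta t.
\end{equation}

Let $S_k(X)=\sum_{j\geq k}F_{(j)}(X)$. We claim that
\begin{equation}
\label{etail}
S_k(X)\leq(1+11\eta)S_k(X^*)+2\eta V\qquad\text{for all }k\geq j_*.
\end{equation}
Put $u=F_{(k)}(X)/(1+2\eta)$. If $u<\eta V/K$, then $S_k(X)\leq2\eta V$ and the claim holds. Otherwise let $t$ be the largest threshold not exceeding $u$, and let
$$s=\sum_{j\geq k}\min\Big\{\frac{F_{(j)}(X)}{1+2\eta},t\Big\}\geq t.$$
The left-hand side of~(\ref{etrunc}) equals $(k-1)t+s$. The right-hand side is at most $(k-1)t+S_k(X^*)/(1-2\eta)+2\eta s$. Hence $s\leq S_k(X^*)/(1-2\eta)^2$.

Since $S_k(X^*)\leq KF_{(j_*)}(X^*)\leq KV/w_*$, we get $t\leq s<2KV/w_*$. So $t$ is not the last threshold, and $u<(1+\eta)t$. Therefore
$$S_k(X)\leq(1+\eta)(1+2\eta)s\leq\frac{(1+\eta)(1+2\eta)}{(1-2\eta)^2}S_k(X^*)\leq(1+11\eta)S_k(X^*),$$
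where the last step uses $\eta\leq1/10$. This proves~(\ref{etail}).

With $w_0=0$ we have $\OWA(X)=\sum_{k\geq j_*}(w_k-w_{k-1})S_k(X)$. If the weights are nondecreasing, these coefficients are nonnegative and sum to $w_K\leq1$. Then~(\ref{etail}) yields
$$\OWA(X)\leq(1+11\eta)\OPT+2\eta V.$$
For arbitrary weights we use $F_{(k)}(X)\leq S_k(X)$ and $S_k(X^*)\leq KF_{(k)}(X^*)$, and obtain
$$\OWA(X)\leq(1+11\eta)K\cdot\OPT+2\eta V.$$
If $\OPT>0$, then $2\eta V\leq4\eta\,\OPT$, and both guarantees follow from $15\eta\leq\epsilon$. If $\OPT=0$, then $\OWA(X)\leq2\eta w_*<w_*$, so $\OWA(X)=0$.
\end{proof}

\section{The problem with large refutation number}
\label{seclarge}

In this section we show that a large refutation number alone makes \textsc{Zero-Median} hard. We know nothing else about $\Phi$, so we cannot use a gadget. The reduction is built from random samples instead.

Let $v\geq2$ and suppose that $\tau(\Phi)\geq Cv^6\log^5n$, where $C$ is a sufficiently large absolute constant. In particular, $v\leq n$. Put $t=\tau(\Phi)-1\leq n$. By definition there is a blocking random set $D$ such that the union of $t$ independent copies of $D$ is avoidable with probability more than $1/2$. Define
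$$\epsilon=\frac1{4v^2},\qquad M=n^2,\qquad N=vM,\qquad q=\lceil11\ln n\rceil,\qquad k=\lceil C_1v^4\ln^5n\rceil.$$
Here $C_1$ is a sufficiently large absolute constant, chosen before $C$. Note that $N\leq n^3$.

A \emph{group} is a sequence of $k$ independent copies of $D$. Draw independent groups $G_1,\dots,G_N$, and let $y_i(X)$ be the fraction of the sets in $G_i$ which $X$ avoids. Consider a graph on the vertex set $[v]$ with clique number $\omega$. Give each vertex $u$ its own $M$ groups, and let $x_u(X)$ be the sum of $y_i(X)^q$ over these groups. Define the random variables
$$S=\max_{X\in\Phi}\sum_{u\in[v]}x_u(X),\qquad Q=\max_{X\in\Phi}\sum_{u\sim u'}x_u(X)x_{u'}(X),$$
where the last sum is over ordered pairs of adjacent vertices. Put $\rho_\omega=\sqrt{1-1/\omega}$. By (F3), $\sqrt Q\leq\rho_\omega S$.

We will show that this inequality is almost tight in expectation. A large refutation number lets one solution do well on many groups at once. However, no solution does well on more than $n$ groups, and the groups are so long that a wider choice among them helps little. So almost all of $S$ can be collected on the groups of a maximum clique, spread evenly over its vertices.

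\begin{lem}
\label{lemratio}
We have $\EE S\geq1$ and $(1-\epsilon)\rho_\omega\,\EE S\leq\EE\sqrt Q\leq\rho_\omega\,\EE S$.
\end{lem}

\begin{proof}
The upper bound has just been shown. For $J\subseteq[N]$ define
$$f(J)=\max\Big\{\sum_{i\in I}y_i(X)^q: X\in\Phi,\ I\subseteq J,\ |I|\leq n\Big\}.$$
Let $a_j=\EE f([j])$, which is nondecreasing in $j$. By an \emph{optimal pair} for $J$ we mean a maximizer $(X,I)$ chosen uniformly among all maximizers. This choice treats the indices in $J$ symmetrically.

\emph{Step 1: $a_N\geq12/\epsilon$.} The first $\lfloor t/k\rfloor\leq n$ groups contain at most $t$ sets. With probability more than $1/2$ one solution avoids all of them. Hence $a_N\geq\lfloor t/k\rfloor/2\geq12/\epsilon$, by the choice of $C$.

\emph{Step 2: $a_N\leq\EE S\leq a_N+2$.} The first inequality is clear, and with Step~1 it gives $\EE S\geq1$. Since $D$ is blocking, Hoeffding's inequality gives $\Pr[y_i(X)>3/4]\leq e^{-k/8}$ for each fixed $X$. The probability that some $X$ has $y_i(X)>3/4$ for $n$ different indices is therefore at most $2^nN^ne^{-nk/8}\leq1/N$. Outside this event, $S\leq f([N])+N(3/4)^q\leq f([N])+1$. As $S\leq N$ always, the second inequality follows.

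\emph{Step 3: $a_N-a_M\leq(\epsilon/2)a_N+3$.} Let $M\leq j<N$. Given $G_1,\dots,G_{j-1}$, let $z(G)$ be the value of $f$ for these groups together with one more group $G$. Any two values of $z$ differ by at most one, and $\EE z(G_j)=\EE z(G_{j+1})=a_j$.

We always have $f([j+1])\leq z(G_{j+1})+1$. If the optimal pair for $[j+1]$ does not use both $j$ and $j+1$, then $f([j+1])\leq\max\{z(G_j),z(G_{j+1})\}$. By symmetry it uses both with probability at most $n^2/(j(j+1))$. Thus
\begin{equation}
\label{einc}
a_{j+1}-a_j\leq\EE\big(z(G_j)-z(G_{j+1})\big)^++\frac{n^2}{j(j+1)}.
\end{equation}

Let $\mathcal{A}=\{G:z(G)\leq z(G_{j+1})\}$. The measure of $\mathcal{A}$ is the distribution function of $z$ evaluated at a random value of $z$. So it is less than $1/N$ with probability at most $1/N$. Moreover, $\mathcal{A}$ does not depend on $G_j$. Put $\delta=\sqrt{2\ln N/k}$. By (F2), with probability at least $1-2/N$ some $G\in\mathcal{A}$ differs from $G_j$ in at most $\delta k$ entries.

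Let $(X,I)$ be the optimal pair for $[j]$. Replacing $G_j$ with such a $G$ changes $y_j(X)$ by at most $\delta$. Evaluating the same pair after the replacement, we get
$$z(G_j)-z(G_{j+1})\leq z(G_j)-z(G)\leq q\delta\,y_j(X)^{q-1}\,\mathbf{1}[j\in I].$$
Every $y\in[0,1]$ satisfies $y^{q-1}\leq2y^q+2^{1-q}$. By symmetry,
$$\EE\big(y_j(X)^{q-1}\mathbf{1}[j\in I]\big)=\frac1j\,\EE\sum_{i\in I}y_i(X)^{q-1}\leq\frac{2a_j+n2^{1-q}}{j}\leq\frac{3a_N}{j}.$$
Substituting into~(\ref{einc}) gives
$$a_{j+1}-a_j\leq\frac{3q\delta a_N}{j}+\frac2N+\frac{n^2}{j(j+1)}.$$
We sum over $j=M,\dots,N-1$ and use $\sum 1/j\leq1+\ln v\leq3\ln n$. This yields $a_N-a_M\leq(9q\delta\ln n)a_N+3$. Finally, $9q\delta\ln n\leq\epsilon/2$ by the choice of $C_1$.

\emph{Step 4: $\EE\sqrt Q\geq\rho_\omega(a_M-1)$.} This is trivial for $\omega=1$, so let $\omega\geq2$. Let $J$ index the $\omega M$ groups of a maximum clique, and let $(X,I)$ be the optimal pair for $J$. Put $z_i=y_i(X)^q\mathbf{1}[i\in I]$ and $f=\sum_{i\in J}z_i=f(J)$. Let $Q'$ be the sum of $z_iz_{i'}$ over the ordered pairs of indices in $J$ belonging to different vertices. Then $Q'\leq Q$, and $Q'\leq\rho_\omega^2f^2$ by (F3). Hence $\sqrt Q\geq Q'/(\rho_\omega f)$ whenever $f>0$.

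Condition on the multiset of the numbers $z_i$. Their arrangement on $J$ is then uniformly random. Two distinct random positions belong to different vertices with probability $(\omega-1)M/(\omega M-1)\geq\rho_\omega^2$. So the conditional mean of $Q'$ is at least
$$\rho_\omega^2\Big(f^2-\sum_{i\in J}z_i^2\Big)\geq\rho_\omega^2(f^2-f).$$
The conditional mean of $\sqrt Q$ is thus at least $\rho_\omega(f-1)$, and this also holds for $f=0$. Since $\EE f=a_{\omega M}\geq a_M$, Step~4 follows.

Steps 1--3 give $a_M-1\geq(1-\epsilon/2)\EE S-6\geq(1-\epsilon)\EE S$. Together with Step~4 this completes the proof.
\end{proof}

It remains to estimate the two expectations with an oracle for \textsc{Zero-Median}. We use padding by trivial scenarios, as in~\cite{KZ15}.

\begin{obs}
\label{obspad}
Given $D_1,\dots,D_s\subseteq E$, the largest number of these sets avoided by one solution can be computed by $s$ queries to \textsc{Zero-Median} on $\Phi$, each with $2s$ scenarios.
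\end{obs}

Indeed, to test whether this number is at least $a\in[s]$, append $s-a$ copies of $\emptyset$ and $a$ copies of $E$. Then take the indicator vectors of all the sets as scenarios.

\begin{thm}
\label{thmhard}
There are an absolute constant $C$ and a deterministic oracle algorithm with the following property. For every $\Phi$ and every $v\geq2$ with $\tau(\Phi)\geq Cv^6\log^5n$, there is an advice string of length $n^{O(1)}$ with which the algorithm computes the clique number of every graph on $v$ vertices. The algorithm takes time $n^{O(1)}$, and its oracle is \textsc{Zero-Median} on $\Phi$.
\end{thm}

\begin{proof}
We first give a randomized algorithm which may draw copies of $D$. Let $D'$ be any random set that we can sample. By Hoeffding's inequality and a union bound over at most $2^n$ solutions, polynomially many samples estimate all the probabilities $\Pr[D'\cap X=\emptyset]$ at once. The additive error and the failure probability can be any prescribed inverse polynomials in $n$. By Observation~\ref{obspad}, we can therefore estimate
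$$\pi(D')=\max_{X\in\Phi}\Pr[D'\cap X=\emptyset]$$
to the same accuracy.

Fix the groups. Let $D^{(i)}$ be the union of $q$ entries of $G_i$, drawn uniformly with replacement. A solution $X$ avoids $D^{(i)}$ with probability $y_i(X)^q$. If $D'=D^{(i)}$ for a uniform $i\in[N]$, then $\pi(D')=S/N$. Next choose $i,i'\in[N]$ uniformly and independently. Let $D'=D^{(i)}\cup D^{(i')}$ if these groups belong to adjacent vertices, and $D'=E$ otherwise. Then $\pi(D')=Q/N^2$.

We can thus estimate $S$ and $\sqrt Q$, which both lie in $[0,N]$. Averaging over polynomially many independent choices of the groups gives $\EE S$ and $\EE\sqrt Q$ within $\epsilon/10$, with probability at least $2/3$. Since $\EE S\geq1$, this determines the ratio $\EE\sqrt Q/\EE S$ within $\epsilon/4$.

By Lemma~\ref{lemratio} the ratio lies in $[\rho_\omega-\epsilon,\rho_\omega]$. For $2\leq j\leq v$ we have $\rho_j-\rho_{j-1}\geq1/(2j(j-1))\geq2\epsilon$. Hence the estimate identifies $\omega$.

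A majority vote over $O(v^2)$ runs reduces the error probability below $2^{-v^2}$. There are fewer than $2^{v^2}$ graphs on $[v]$. So one fixed choice of the copies of $D$ and of the other random values is correct for all of them. This choice is the advice string.
\end{proof}

\section{The dichotomy and some particular problems}
\label{secdich}

Theorem~\ref{thmhard} is nonuniform, because we have not assumed that instances with a large refutation number, or their blocking random sets, can be constructed efficiently. We therefore use a nonuniform assumption. It follows from the nonuniform ETH, stated for all sufficiently large input sizes.

\begin{hyp}
\label{hyp}
There is $\delta>0$ such that, for all sufficiently large $v$, every Boolean circuit computing the clique number of graphs on $v$ vertices has size at least $2^{v^\delta}$.
\end{hyp}

\begin{thm}
\label{thmdich}
Let $\PP$ be polynomially solvable.
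\begin{enumerate}
\item[(a)] Suppose that $\tau_\PP(n)=(\log n)^{O(1)}$. Fix $\epsilon>0$ and consider weights with $\log(1/w_*)\leq(\log nK)^{O(1)}$. Then \textsc{Min-Owa}~$\PP$ is approximable in quasi-polynomial time within $(1+\epsilon)K$, and within $1+\epsilon$ if the weights are nondecreasing. These bounds apply to \textsc{Min-Median}~$\PP$ and \textsc{Min-Trim}~$\PP$, respectively.
\item[(b)] Suppose that $\tau_\PP(n)$ is not bounded by any polynomial in $\log n$. Under Hypothesis~\ref{hyp}, neither \textsc{Min-Median}~$\PP$ nor \textsc{Min-Trim}~$\PP$ is approximable within any finite ratio in quasi-polynomial time, even for costs in $\{0,1\}$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from Theorem~\ref{thmalg}. In part (b), an approximation algorithm would solve \textsc{Zero-Median} in quasi-polynomial time. Use it as the oracle in Theorem~\ref{thmhard}, and hardwire the advice and the description of $\Phi$. There is then a constant $b$ such that each sufficiently large instance with
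$$v=\big\lfloor(\tau(\Phi)/(C\log^5n))^{1/6}\big\rfloor\geq2$$
gives a circuit of size at most $2^{(\log n)^b}$ for the clique number on $v$ vertices. Since $\tau_\PP$ is not polylogarithmic, there are instances with $n$ arbitrarily large and $v>(\log n)^{b/\delta}$. This contradicts Hypothesis~\ref{hyp}.
\end{proof}

The same condition classifies the minimum label version of $\PP$, in which an element may carry several labels. In case (a) it is solvable exactly in quasi-polynomial time, by Theorem~\ref{thmlabel} with $r=1$. In case (b) it is not, under Hypothesis~\ref{hyp}, since it contains \textsc{Zero-Median}.

We now estimate the refutation number for some classes of problems.

\subsection{Solutions of equal cardinality}

\begin{prop}
\label{propeq}
If all solutions have the same cardinality, then $\tau(\Phi)-2\leq\log|\Phi|=O(\tau(\Phi)^2\log^4n)$.
\end{prop}

\begin{proof}
The first inequality was noted in Section~\ref{secform}. For the second, apply Theorem~\ref{thmlabel} with one class and one label for each singleton $\{e_i\}$. Every solution is Pareto optimal and is determined by its labels, so it appears on the list.
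\end{proof}

For such a problem, case (a) holds exactly when the number of solutions is quasi-polynomial. This classifies, for example, spanning trees and perfect matchings in every class of graphs.

\subsection{Few solutions of nearly minimum cardinality}

Without equal cardinalities, a family can be exponentially large and still have a small refutation number. The next proof follows the doubling argument used for isolating matchings in~\cite{FGT16}.

\begin{prop}
\label{propfew}
For an avoidable set $D$, let $s(D)$ be the least cardinality of a solution avoiding $D$. Suppose that, for each such $D$, at most $R$ inclusion-minimal solutions avoid $D$ and have at most $2s(D)$ elements. Then $\tau(\Phi)\leq\varphi\lceil\log(2R\varphi)\rceil$, where $\varphi=\lfloor\log n\rfloor+1$.
\end{prop}

\begin{proof}
Draw copies of a blocking random set in $\varphi$ phases of $\lceil\log(2R\varphi)\rceil$ copies each. Suppose that the union $D$ of the copies drawn before a phase is avoidable. With probability at least $1-1/(2\varphi)$, the phase hits each of the at most $R$ solutions in the assumption. The union then becomes unavoidable, or $s(D)$ more than doubles. With probability at least $1/2$ all phases succeed. Since $2^\varphi>n$, the final union is then unavoidable.
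\end{proof}

Gurjar and Vishnoi~\cite{GV18} proved that a regular matroid on $n$ elements has $n^{O(1)}$ circuits of size at most twice the minimum. Regularity is preserved by deletion. So the circuits of a regular matroid have refutation number $O(\log^2n)$. In particular, Theorem~\ref{thmdich}(a) applies to \textsc{Global Minimum Cut} and to \textsc{Shortest Cycle} in undirected graphs.

Quasi-polynomial time in Theorem~\ref{thmdich}(a) cannot be replaced with polynomial time, unless ETH fails. By Observation~\ref{obspad}, a polynomial approximation algorithm for the median cost of a global cut would compute the minimum number of labels in a global cut, contrary to~\cite{JL22}.

\subsection{The chain of binary choices}

Let $\Phi_d$ consist of the sets containing exactly one element of each of $d$ disjoint pairs $\{e_i,f_i\}$. Up to dummy elements, this is the gadget of~\cite{KZ15}. It is the family of $s$-$t$ paths in a chain of $d$ pairs of parallel arcs, and the family of $s$-$t$ cuts in $d$ parallel paths of length two.

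\begin{prop}
\label{propchain}
We have $\tau(\Phi_d)=\Theta(\sqrt d)$. Unless ETH fails, $\tau^2$ in Theorem~\ref{thmalg} cannot be replaced with $\tau^{2-\delta}$ for any $\delta>0$, even for the median and an arbitrary finite ratio.
\end{prop}

\begin{proof}
A set is unavoidable exactly when it contains a whole pair. Choosing each element independently with probability $1/d$ gives a blocking random set. The union of $t$ copies of it is unavoidable with probability at most $t^2/d$. Hence $\tau(\Phi_d)\geq\sqrt{d/2}$.

For the upper bound, take any blocking random set and put $s=\lceil10\sqrt d\rceil$. Two sets \emph{conflict} if, for some $i$, one contains $e_i$ and the other contains $f_i$. Call a set \emph{popular} if a random copy conflicts with it with probability at least $1/s$. If a random copy is popular with probability at least $1/s$, then $4s$ copies contain a conflict with probability at least $(1-e^{-2})^2>1/2$.

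Otherwise discard the popular sets and build a solution $X$ as follows. For $i=1,\dots,d$, let $x_i$ and $y_i$ be the total probabilities of the remaining sets containing $e_i$ and $f_i$, respectively. Put into $X$ the element with the smaller of these numbers, and discard the sets containing it. The solution $X$ avoids all sets that remain at the end. Hence $\sum_i\min\{x_i,y_i\}\geq1/2-1/s\geq1/4$.

Let $\pi$ be the probability that two independent copies conflict and neither is popular. Step $i$ exhibits such ordered pairs of total probability $x_iy_i$. No pair is counted twice, because one of its members is discarded in that step. Thus $\pi\geq\sum_ix_iy_i\geq1/(16d)$.

Count such pairs between two independent samples of size $s$. The count has mean $s^2\pi$ and variance at most $s^2\pi+2s^3\pi/s=3s^2\pi$. By Chebyshev's inequality it is zero with probability at most $3/(s^2\pi)<1/2$. In both cases $4s$ copies suffice, so $\tau(\Phi_d)\leq4s$.

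Finally, take a graph with $d$ edges and no isolated vertices. For its $i$th edge $uu'$, put $e_i$ into a set $D_u$ and $f_i$ into a set $D_{u'}$. The largest number of these sets avoided by one solution is the independence number. By Observation~\ref{obspad}, the faster algorithm would compute this number in time $2^{o(d)}$. This is impossible under ETH~\cite{IPZ01}.
\end{proof}

\section{Summary}

We have studied how the approximability of the median, and of OWA with nondecreasing weights, depends on the underlying problem $\PP$. At the scale of quasi-polynomial time, and under Hypothesis~\ref{hyp}, it is decided by the refutation number. Table~\ref{tabsum} collects the consequences. For paths, trees, assignments and $s$-$t$ cuts, inapproximability in polynomial time was already known under the weaker assumption P$\neq$NP~\cite{KZ15}.

\begin{table}[ht]
\centering
\caption{Approximability in quasi-polynomial time for polynomially solvable $\PP$. The positive results assume $\log(1/w_*)\leq(\log nK)^{O(1)}$, and the negative ones assume Hypothesis~\ref{hyp}.}
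\label{tabsum}
\footnotesize
\begin{tabular}{l|l|l|l}
\hline
Problem $\PP$ & $\tau_\PP(n)$ & Nondecreasing weights & Median\\ \hline
any & polylogarithmic & within $1+\epsilon$ & within $(1+\epsilon)K$\\
any & not polylogarithmic & no finite ratio & no finite ratio\\ \hline
global cut, undirected cycle & $O(\log^2n)$ & within $1+\epsilon$ & within $(1+\epsilon)K$\\
$s$-$t$ path, $s$-$t$ cut & $\Omega(\sqrt n)$ & no finite ratio & no finite ratio\\
$2^{n^{\Omega(1)}}$ solutions of equal size & $n^{\Omega(1)}$ & no finite ratio & no finite ratio\\ \hline
\end{tabular}
\end{table}

Two questions remain open. The exponent $2$ in Theorem~\ref{thmalg} is optimal under ETH, but we do not know the best exponent in Theorem~\ref{thmhard}. We also do not know which of the problems with polylogarithmic refutation number can be approximated in polynomial time.

\begin{thebibliography}{99}

\bibitem{BG23} W.~Baak, M.~Goerigk, A.~Kasperski, and P.~Zieli\'nski. Robust min-max (regret) optimization using ordered weighted averaging. arXiv:2308.08522.

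\bibitem{CG18} A.~Chassein, M.~Goerigk, A.~Kasperski, and P.~Zieli\'nski. Approximating multiobjective combinatorial optimization problems with the OWA criterion. arXiv:1804.03594.

\bibitem{FGT16} S.~Fenner, R.~Gurjar, and T.~Thierauf. Bipartite perfect matching is in quasi-NC. In \emph{Proc. STOC}, 2016.

\bibitem{FG23} F.~V. Fomin, P.~A. Golovach, T.~Korhonen, D.~Lokshtanov, and G.~Stamoulis. Shortest cycles with monotone submodular costs. In \emph{Proc. SODA}, 2023. arXiv:2211.04797.

\bibitem{FR95} Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation}, 121:256--285, 1995.

\bibitem{GKP17} M.~Ghaffari, D.~R. Karger, and D.~Panigrahi. Random contractions and sampling for hypergraph and hedge connectivity. In \emph{Proc. SODA}, 2017.

\bibitem{GV18} R.~Gurjar and N.~K. Vishnoi. On the number of circuits in regular matroids (with connections to lattices and codes). arXiv:1807.05164.

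\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem{JL22} L.~Jaffke, P.~T. Lima, T.~Masa\v{r}\'{\i}k, M.~Pilipczuk, and U.~S. Souza. A tight quasi-polynomial bound for Global Label Min-Cut. arXiv:2207.07426.

\bibitem{KZ15} A.~Kasperski and P.~Zieli\'nski. Combinatorial optimization problems with uncertain costs and the OWA criterion. \emph{Theoretical Computer Science}, 565:102--112, 2015. arXiv:1305.5339.

\bibitem{KL18} P.~K. Kothari and R.~Livni. Improper learning by refuting. In \emph{Proc. ITCS}, 2018.

\bibitem{KY97} P.~Kouvelis and G.~Yu. \emph{Robust Discrete Optimization and Its Applications}. Kluwer, 1997.

\bibitem{LW86} N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem{MD89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

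\bibitem{MS65} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17:533--540, 1965.

\bibitem{OS03} W.~Ogryczak and T.~\'Sliwi\'nski. On solving linear programs with the ordered weighted averaging objective. \emph{European Journal of Operational Research}, 148:80--91, 2003.

\bibitem{VA17} S.~Vadhan. On learning vs.\ refutation. In \emph{Proc. COLT}, 2017.

\bibitem{YA88} R.~R. Yager. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. \emph{IEEE Transactions on Systems, Man, and Cybernetics}, 18:183--190, 1988.

\end{thebibliography}

\end{document}
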